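# How Many Voters Does Private Efficiency Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close a differentially private (DP) voting rule can come, in total variation distance, to an efficient rule. With $m$ alternatives and privacy budget $\epsilon\le1$, the efficiency hierarchy splits into three regimes. Pareto efficiency and SD-efficiency need $\tilde\Theta(m/\epsilon)$ voters. Weak PC-efficiency is attainable in the limit, but needs $2^{\Omega(m)}/\epsilon$ voters. For PC-efficiency, no number of voters suffices once $m\ge3$. On some profile, every private rule is at distance $1-O(\epsilon+\log m/m)$ from all PC-efficient lotteries, whereas ignoring the votes guarantees $1-1/m$. The lower bounds assume neither anonymity nor neutrality.

## 1 Introduction

A voting rule is efficient if the voters could never agree to replace its outcome. For a randomized rule, this depends on how voters compare lotteries. In increasing order of strength, the standard notions are Pareto efficiency, efficiency under stochastic dominance (SD), and efficiency under pairwise comparison (PC).

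Differential privacy [8] rules out all three in their exact form. Li, Liu, Xia, Cao, and Wang [15] therefore introduced multiplicative relaxations. They bounded the achievable levels of Pareto efficiency and SD-efficiency, showed that no level of PC-efficiency is achievable, and identified PC-efficiency as the point where the tradeoff ends.

Their impossibility arises on a unanimous profile, where the defining ratio has denominator zero. It applies even to a lottery that elects the common favorite with probability exponentially close to one. It therefore leaves open whether a large electorate can make the actual loss of efficiency negligible.

<p align="center"><i>How many voters does a private rule need in order to be almost efficient?</i></p>

### 1.1 Our contributions

We measure all efficiency notions on one scale. The *deviation* of a rule is the probability with which its outcome must be changed, on the worst profile, to make the rule efficient. We also consider *weak PC-efficiency*, which only excludes improvements that every voter strictly prefers. Table 1 summarizes the results.

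**Table 1.** Voters needed for a small constant deviation, for $\epsilon\le 1$ and large $m$.

| Axiom | Necessary | Sufficient | Reference |
|---|---|---|---|
| Pareto efficiency, SD-efficiency | $\Omega(m/\epsilon)$ | $O(m\log m/\epsilon)$ | Proposition 1 |
| Weak PC-efficiency | $2^{\Omega(m)}/\epsilon$ | $2^{2^{O(m^3)}}/\epsilon$ | Theorems 3–4 |
| PC-efficiency | no finite number suffices | — | Theorems 1–2 |

The first row is a baseline obtained by standard arguments. The other two rows are the main results.

Firstly, PC-efficiency cannot be approached privately. For each fixed $m\ge3$, no electorate improves by more than a constant factor on randomized response applied to a single voter (Theorem 1). For small $\epsilon$ and large $m$, every private rule sometimes outputs a lottery that is almost disjoint from every PC-efficient lottery (Theorem 2).

Secondly, weak PC-efficiency can be approached privately (Theorem 4), but only with exponentially many voters (Theorem 3). The hard profiles use only a constant number of distinct rankings. A fixed-point argument forces any such rule to trace a prescribed curve of maximal lotteries, and we construct a curve that visits exponentially many words of an error-correcting code.

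### 1.2 Related work and discussions

The closest work is [15], which builds on [14] and was extended to committees in [13]. Hillebrand et al. [12] bound the margin of victory needed to reproduce a given rule privately. Sakaue et al. [22] combine privacy and low sensitivity with metric distortion below three, and observe that known rules based on maximal lotteries are highly sensitive. To our knowledge, the distance between private rules and PC-efficient rules has not been bounded before.

Aziz, Brandl, and Brandt [1] characterize PC-efficient lotteries by weighted welfare maximization and show that they form a connected, possibly non-convex set. Brandt, Lederer, and Suksompong [4] prove that PC-efficiency conflicts with PC-strategyproofness for anonymous and neutral rules when $m\ge4$. Their proof uses a symmetric instance of the observation in Lemma 2(b). Topological obstructions in social choice go back to Chichilnisky [5].

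Our exponential construction uses several classical tools: circuit evaluation by linear programs [7], Dantzig's symmetric game [6], the realization of matchings by pairs of votes [9, 16], composition consistency [3], and Spielman's codes [23]. Parametric linear programs with exponentially many pieces are due to Murty [20]. Rubinstein [21] uses codes to keep the parts of a long path far apart. What is new is that privacy and efficiency alone force a rule to follow such a path.

## 2 Preliminaries

Let $A$ be a set of $m\ge 2$ alternatives. A *profile* $P=(\succ_1,\dots,\succ_n)$ consists of $n$ linear orders on $A$. A *voting rule* $f$ maps each profile to a lottery $f(P)\in\Delta(A)$. We write $p(S)$ for the probability of $S\subseteq A$ under $p$, and $\mathrm{TV}(p,q)=\max_S|p(S)-q(S)|$. A *block* is a nonempty set of alternatives that is consecutive in every order under consideration.

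**Differential privacy.** A rule $f$ is $\epsilon$-DP if $f(P)(S)\le e^\epsilon f(P')(S)$ for all $S$ whenever $P$ and $P'$ differ in one vote. If they differ in at most $r$ votes, the inequality holds with factor $e^{r\epsilon}$.

**Axioms of efficiency.** For an order $\succ$, let $M_\succ$ be the skew-symmetric matrix with $M_\succ(a,b)=1$ when $a\succ b$. A voter weakly *PC-prefers* $q$ to $p$ if $q^\top M_\succ p\ge0$, and strictly if the inequality is strict. She weakly *SD-prefers* $q$ if $q(U)\ge p(U)$ for every top segment $U$ of her order. At a given profile, a lottery $p$ is

- *Pareto efficient* if no alternative in its support is ranked below a common alternative by all voters;
- *SD-efficient* if no $q\neq p$ is weakly SD-preferred by all voters;
- *weakly PC-efficient* (wPC) if no $q$ is strictly PC-preferred by all voters;
- *PC-efficient* if no $q$ is weakly PC-preferred by all voters and strictly by some.

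With linear orders, a weak SD-preference between distinct lotteries is strict, and it implies a strict PC-preference [4, Section 2.2]. Hence
$$\text{PC}\ \to\ \text{wPC}\ \to\ \text{SD}\ \to\ \text{Pareto}.$$

**Maximal lotteries.** A lottery $p$ is *maximal* for a skew-symmetric matrix $M$ if $Mp\le0$ coordinatewise [10]. The minimax theorem, applied to $\max_q\min_j q^\top M_{\succ_j}p$, gives the following variant of the characterization in [1]:
$$p\text{ is wPC at }P\iff p\text{ is maximal for }\textstyle\sum_j w_jM_{\succ_j}\text{ for some probability vector }w.\tag{1}$$

## 3 DP-Efficiency Tradeoff

This section treats the three notions studied in [15]. Missing proofs are in Appendix A.

**Definition 1 (Deviation).** For an efficiency notion $X$, let $X(P)$ be the set of $X$-efficient lotteries at $P$. The *deviation* of $f$ is
$$\mathrm{Dev}_X(f)=\max_P\ \inf_{q\in X(P)}\mathrm{TV}(f(P),q).$$
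We write $\mathrm{Dev}_X(m,n,\epsilon)$ for its infimum over $\epsilon$-DP rules with $m$ alternatives and $n$ voters.

For Pareto efficiency, this is the worst-case probability of electing a dominated alternative. We often use that $\mathrm{TV}(p,q)$ is at least the mass of $p$ outside the support of $q$.

**Lemma 1.** *For each of the four notions, $\mathrm{Dev}_X(m,n,\epsilon)$ is nondecreasing in $m$. If $\epsilon\le1$, then $\mathrm{Dev}_X(m,n,\epsilon)\ge \mathrm{Dev}_X(m,n',2)$ for some $1\le n'\le\lceil\epsilon n\rceil$.*

### 3.1 Pareto efficiency and SD-efficiency

**Proposition 1 (Pareto and SD-Efficiency).** *For $\epsilon\le1$,*
$$1-\frac{e^2\lceil\epsilon n\rceil}{m}\ \le\ \mathrm{Dev}_{\rm Pareto}(m,n,\epsilon)\ \le\ \mathrm{Dev}_{\rm SD}(m,n,\epsilon)\ \le\ m\,e^{-\epsilon n/(2m)}.$$

The upper bound is attained by the exponential mechanism [18] with plurality scores.

### 3.2 PC-efficiency

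Voters with opposite orders are indifferent to the same changes of a lottery. A single further voter can therefore decide which lotteries are efficient, however large the electorate is.

**Lemma 2.** *Let $X_0,\dots,X_r$ be disjoint blocks of a profile whose union is a block. Suppose every voter except $j$ orders them as $X_0\succ\dots\succ X_r$ or in reverse. Let $p$ be PC-efficient and let $0<i<r$.*

*(a) If $j$ ranks $X_i$ below both $X_0$ and $X_r$, then $p(X_i)=0$.*

*(b) If $j$ ranks $X_i$ above both $X_0$ and $X_r$, then $p(X_0)=0$ or $p(X_r)=0$.*

*Proof.* Let $p^h$ be $p$ conditioned on $X_h$, or any lottery on $X_h$ if $p(X_h)=0$. For a vote $\succ$, put $u_\succ(h)=(p^h)^\top M_\succ p$. By skew-symmetry, this is the $p$-mass below $X_h$ minus the $p$-mass above it. So if $X_h\succ X_{h'}$, then
$$u_\succ(h)-u_\succ(h')=p(X_h)+p(X_{h'})+2p(\text{alternatives between them}).$$
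Since the union is a block, these differences depend only on how $\succ$ orders $X_0,\dots,X_r$. They change sign when that order is reversed. Hence there is $\theta\in[0,1]$ such that
$$\xi=\theta p^0+(1-\theta)p^r-p^i$$
satisfies $\xi^\top M_\succ p=0$ for all voters except $j$.

In case (a), if $p(X_i)>0$, then $\xi^\top M_{\succ_j}p>0$ and $p+s\xi$ is a lottery for small $s>0$. In case (b), if $p(X_0),p(X_r)>0$, then $\xi^\top M_{\succ_j}p<0$ and $p-s\xi$ is a lottery for small $s>0$. Since $p^\top M_\succ p=0$, voter $j$ strictly prefers the new lottery and all others are indifferent. This contradicts efficiency. ∎

**Theorem 1 (PC-Efficiency, Any Electorate).** *For all $m\ge3$, $n\ge1$, and $\epsilon>0$,*
$$\frac1{2e^\epsilon+1}\ \le\ \mathrm{Dev}_{\rm PC}(m,n,\epsilon)\ \le\ \frac{m-1}{e^\epsilon+m-1}.$$

*Proof.* Electing the favorite of voter 1 is PC-efficient, since she strictly prefers it to every other lottery. Giving that alternative weight $e^\epsilon$ and all others weight $1$ is $\epsilon$-DP and proves the upper bound.

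For the lower bound, we may take $A=\{a,b,c\}$ by Lemma 1. Let $f$ be $\epsilon$-DP with deviation $\delta$. For $0\le i\le n-1$, define $Q_i$ as follows:

- voters $1,\dots,i$ report $c\succ b\succ a$;
- voters $i+1,\dots,n-1$ report $a\succ b\succ c$;
- voter $n$ reports $b\succ a\succ c$.

Write $p_i=f(Q_i)$. Lemma 2(b) gives $\min\{p_i(a),p_i(c)\}\le\delta$. If voter $n$ switches to $a\succ c\succ b$, then $b$ has probability at most $\delta$ by Lemma 2(a). Thus $p_i(b)\le e^\epsilon\delta$.

Alternative $b$ Pareto dominates $c$ in $Q_0$ and $a$ in $Q_{n-1}$, so $p_0(c)\le\delta$ and $p_{n-1}(a)\le\delta$. Take the largest $i$ with $p_i(c)\le\delta$. Either $i=n-1$ or $p_{i+1}(a)\le\delta$, and in both cases $p_i(a)\le e^\epsilon\delta$. Summing the three probabilities gives $1\le(2e^\epsilon+1)\delta$. ∎

This proof finds a point on a path of profiles where the rule is balanced between $a$ and $c$. The next lemma balances many quantities at once. It is a discretized form of the Hartman–Stampacchia theorem [11].

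Suppose each of $n$ voters chooses one of $k$ labels on each of $D$ issues. Let $\Omega$ be the set of arrays $\omega=(\omega_{v,j})\in[k]^{D\times n}$ that are nondecreasing in the voter index $j$. Note that $|\Omega|\le(n+1)^{D(k-1)}$.

**Lemma 3 (Balancing).** *For every $h:\Omega\to\mathbb R^{D\times k}$ there is a distribution $\pi$ on $\Omega$ with two properties.*

*(i) The arrays in its support agree outside a set of at most $D(k-1)$ voters.*

*(ii) If an array in its support uses label $i$ on issue $v$, then $\mathbb E_\pi h_{v,i}=\min_{i'}\mathbb E_\pi h_{v,i'}$.*

**Theorem 2 (PC-Efficiency, Many Alternatives).** *For all $m$, $n$, and $\epsilon$,*
$$1-6\max\Big\{\epsilon,\frac{\log_2(4m)}m\Big\}\ \le\ \mathrm{Dev}_{\rm PC}(m,n,\epsilon)\ \le\ 1-\frac1m .$$

*Proof Sketch.* Nest the construction of Theorem 1 along a binary tree of height $d$, with $2^s$ middle alternatives at each node of height $s$. Lemma 3 balances the rule at all nodes simultaneously. One voter then applies Lemma 2 at every node. This confines each efficient lottery to a single root-to-leaf path, on which the rule places probability at most $e^{\epsilon(2^d-1)}2^{-d}$. ∎

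## 4 Tradeoff between DP and Weak PC-Efficiency

Theorems 1 and 2 use improvements to which most voters are exactly indifferent. Weak PC-efficiency disregards these improvements. We show that the impossibility then gives way to an exponential cost. Missing proofs are in Appendix B.

### 4.1 An exponential lower bound

**Theorem 3 (Weak PC-Efficiency, Lower Bound).** *There are absolute constants $c,C,m_0>0$ such that for all $m\ge m_0$, $\epsilon>0$, and $n\le 2^{cm}/\min\{\epsilon,1\}$,*
$$\mathrm{Dev}_{\rm wPC}(m,n,\epsilon)\ \ge\ c\,e^{-C\epsilon}.$$

We construct a circuit, turn it into a game, and turn the game into an election. All constants below are independent of the size parameter $\ell\ge1$.

A *circuit* is a sequence of functions $z_1,\dots,z_G$ of $t\in[0,1]$, called gates, where
$$z_1=t,\qquad z_2=1,\qquad z_j=\max\Big\{0,\sum_{i<j}a_{ji}z_i\Big\}\quad(j\ge3).$$
For a positive integer $B$, the circuit is *$B$-bounded* if all $a_{ji}$ lie in $\frac1B\mathbb Z\cap[-B,B]$, every row and column of $(a_{ji})$ has at most $B$ nonzero entries, and $z_j(t)\le B$ for all $j$ and $t$.

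**Lemma 4 (Circuit).** *There are constants $B,\rho>0$ such that, for every $\ell$, some $B$-bounded circuit with at most $B\ell$ gates has the following property. Whenever $|t-t'|\ge2^{1-\ell}$, at least $\rho\ell$ gates satisfy $\{z_j(t),z_j(t')\}=\{0,1\}$.*

Call two lotteries *$c_0$-apart* if one of them puts mass at least $c_0$ outside the support of the other.

**Lemma 5 (Game).** *There is a constant $c_0\in(0,1]$ such that, for every $\ell$, there are a set $A_0$ of size $O(\ell)$ and skew-symmetric matrices $H(t)=H_0+tH_1$ on $A_0$ with these properties.*

1. *$H_0$ is integral, and the absolute values in each of its rows sum to $O(1)$. The only nonzero entries of $H_1$ are one $1$ and one $-1$.*
2. *If $t,t'\in[0,1]$ and $|t-t'|\ge2^{1-\ell}$, then any maximal lotteries of $H(t)$ and $H(t')$ are $c_0$-apart.*

By (1), a weakly PC-efficient rule may choose its own weights on the voters, so it could try to avoid the games $H(t)$. The next lemma prevents this. Given orders $\succ^1,\dots,\succ^k$ and a probability vector $w\in\Delta_k$, write $M_w=\sum_iw_iM_{\succ^i}$.

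**Lemma 6 (Election).** *There are a constant $k\ge2$ and an injective map $t\mapsto w(t)$ from $[0,1]$ to $\Delta_k$ such that, for every $\ell$, some $k$ orders on $O(\ell)$ alternatives have the following property. Let $(w^\omega,p^\omega)$ be finitely many pairs such that*

- *each $p^\omega$ is maximal for $M_{w^\omega}$;*
- *no two of the $p^\omega$ are $c_0$-apart;*
- *some convex combination of the $w^\omega$, with all coefficients positive, equals $w(t^*)$, where $t^*\in[0,1)$.*

*Then every $w^\omega$ equals $w(t_\omega)$ for some $t_\omega$ with $|t_\omega-t^*|<2^{1-\ell}$.*

*Proof of Theorem 3.* Take the orders of Lemma 6. Let $f$ be an $\epsilon$-DP rule on those alternatives, with $n$ voters and deviation
$$\delta<\frac{c_0}{1+e^{(k-1)\epsilon}}.\tag{2}$$
Use the set $\Omega$ with one issue and $k$ labels. An array $\omega$ defines the profile $P_\omega$ in which voter $j$ reports $\succ^{\omega_j}$. The set of wPC lotteries is closed, so we can fix a wPC lottery $p^\omega$ within distance $\delta$ of $f(P_\omega)$. By (1), we can also fix $w^\omega\in\Delta_k$, supported on the labels used in $\omega$, such that $p^\omega$ is maximal for $M_{w^\omega}$.

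Now let $t^*\in[0,1)$ be arbitrary. Apply Lemma 3 to $h(\omega)=w^\omega-w(t^*)$, and put $\bar h=\mathbb E_\pi h$.

We claim that $\bar h=0$. A label used in the support of $\pi$ has $\bar h_i=\min\bar h$, and an unused label has $\bar h_i=-w_i(t^*)\le0$. If $\min\bar h<0$, the coordinates of $\bar h$ therefore have a negative sum. But they sum to zero. Hence $\min \bar h\ge0$, and the claim follows.

Next, let $\omega,\omega'$ be in the support of $\pi$. Their profiles differ in at most $k-1$ votes. If $p^\omega(S)\ge c_0$ and $p^{\omega'}(S)=0$, then
$$c_0-\delta\le f(P_\omega)(S)\le e^{(k-1)\epsilon}f(P_{\omega'})(S)\le e^{(k-1)\epsilon}\delta,$$
contrary to (2). So the pairs indexed by the support of $\pi$ satisfy the hypotheses of Lemma 6.

Thus every $t^*\in[0,1)$ is within $2^{1-\ell}$ of a number $t_\omega$ with $w(t_\omega)=w^\omega$. The vectors $w^\omega$ were fixed before $t^*$, so there are at most $|\Omega|\le(n+1)^{k-1}$ such numbers. It follows that
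$$(n+1)^{k-1}\ge2^{\ell-2}.$$
For large $m$, the first part of Lemma 1 lets us take $\ell=\Omega(m)$. Hence (2) is impossible when $n\le2^{c'm}$, for some constant $c'>0$. This proves the theorem for $\epsilon\ge1$. The second part of Lemma 1 reduces $\epsilon<1$ to $\epsilon=2$, after decreasing $c$. ∎

### 4.2 A private rule that is efficient in the limit

The following mechanism samples from the logit equilibrium [17] of the majority game, which is also used in preference learning [19].

> **Mechanism 1: Logit Maximal Lottery**
>
> **Input:** Profile $P$, privacy budget $\epsilon$ with $n\epsilon\ge8$. **Output:** Winning alternative.
>
> 1. Let $M=\frac1n\sum_jM_{\succ_j}$ and $\lambda=\sqrt{n\epsilon/8}$.
> 2. Find the lottery $p$ with $p(a)\propto\exp(\lambda(Mp)_a)$ for all $a\in A$.
> 3. Return a sample from $p$.

**Theorem 4 (Weak PC-Efficiency, Upper Bound).** *Mechanism 1 is well defined and $\epsilon$-DP. For $\delta\in(0,\frac12]$, its deviation from weak PC-efficiency is at most $\delta$ once $n\epsilon\ge(1/\delta)^{2^{O(m^3)}}$.*

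*Moreover, let $\zeta=\sqrt{8/(n\epsilon)}\,\ln m$ and $\kappa>0$. An alternative that wins every majority comparison by at least $\kappa n$ votes has probability at least $1-\zeta/\kappa$. One that loses every comparison by at least $\kappa n$ votes has probability at most $\zeta/\kappa$.*

So for fixed $m$ and $\epsilon$, a single private rule approaches Pareto efficiency, SD-efficiency, and both Condorcet criteria at any fixed relative margin. In this sense PC-efficiency is the only one of the five axioms in [15] that a large electorate cannot recover.

**Remark (Influence of one voter).** The lower bounds also apply outside pure DP. Suppose that changing one vote moves $f(P)$ by at most $\iota$ in total variation. Substituting this condition for DP in the proof of Theorem 1 gives $\mathrm{Dev}_{\rm PC}(f)\ge(1-2\iota)/3$. Hence every PC-efficient rule with $m\ge3$ has $\iota\ge\frac12$, for every $n$. The same substitution in the proof of Theorem 3 shows that every weakly PC-efficient rule with $m\ge m_0$ and $n\le 2^{cm}$ has $\iota\ge c_0/(k-1)$. In contrast, random dictatorship is SD-efficient and has $\iota=1/n$.

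## 5 Conclusion and Future Work

The electorate needed for private efficiency is nearly linear in $m$ for SD-efficiency and at least exponential for weak PC-efficiency. No electorate suffices for PC-efficiency.

Two quantitative questions remain open. The bounds for weak PC-efficiency are separated by an exponential, and the constants in Theorem 3 are very small. We also do not know whether the deviation from PC-efficiency tends to one as $m\to\infty$, uniformly in $n$, for every fixed $\epsilon$.

# Appendix

## A Missing Proofs in Section 3

**Proof of Lemma 1.** Given a rule on $A\cup\{z\}$, define a rule on $A$ by appending $z$ to the bottom of every vote and replacing the outcome $z$ by a fixed element of $A$. This preserves DP. An efficient lottery of the extended profile avoids $z$ and is efficient in the original profile. The replacement does not increase the distance to such a lottery.

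For the second claim, let $g=\lceil1/\epsilon\rceil$ and $n'=\lceil n/g\rceil$. Split the voters into $n'$ nonempty groups of size at most $g$, and let each group copy one input vote. The resulting $n'$-voter rule is $g\epsilon$-DP, and $g\epsilon\le2$. Its deviation is no larger, because efficiency depends only on which orders occur. ∎

**Proof of Proposition 1.** For the upper bound, elect $a$ with probability proportional to $e^{\epsilon n_a/2}$, where $n_a$ voters rank $a$ first. This is $\epsilon$-DP [18]. Some $n_a$ is at least $n/m$, so the alternatives with $n_a=0$ have total probability at most $me^{-\epsilon n/(2m)}$. Conditioning on the remaining alternatives gives an SD-efficient lottery, since an SD-improvement cannot lower the probability of any voter's favorite.

For the lower bound, by Lemma 1 it suffices to consider a $2$-DP rule with $n'\le\lceil \epsilon n\rceil$ voters. Give each voter an independent uniform cyclic shift of $a_1\succ\dots\succ a_m$. Unless somebody ranks $a_i$ first, it is Pareto dominated by its cyclic predecessor. If vote $j$ is replaced by a fixed order, the winner equals the original favorite of $j$ with probability $1/m$. Without the replacement, this probability is at most $e^2/m$. So the winner is undominated with probability at most $e^2n'/m$. ∎

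**Proof of Lemma 3.** For $\mu\in(\Delta_k)^D$ and each issue $v$, partition $[0,1)$ into consecutive half-open intervals of lengths $\mu_{v,1},\dots,\mu_{v,k}$. Draw one uniform $U\in[0,1)$, and let $\omega_{v,j}$ be the index of the interval containing $(j-1+U)/n$. Let $\pi_\mu$ be the law of $\omega$. It depends continuously on $\mu$.

The labels of voter $j$ do not depend on $U$ unless one of the $D(k-1)$ breakpoints lies in $(\frac{j-1}n,\frac jn)$. Thus every $\pi_\mu$ satisfies (i). Also, $\pi_\mu$ uses label $i$ on issue $v$ only if $\mu_{v,i}>0$.

Let $\bar h(\mu)=\mathbb E_{\pi_\mu}h$. By Brouwer's theorem, some $\mu$ equals the Euclidean projection of $\mu-\bar h(\mu)$ onto $(\Delta_k)^D$. Then $\langle\bar h(\mu),\mu'-\mu\rangle\ge0$ for all $\mu'\in(\Delta_k)^D$. So each $\mu_v$ is supported on the minimizers of $\bar h_{v,\cdot}(\mu)$, which gives (ii). ∎

**Proof of Theorem 2.** The uniform lottery is at distance $1-1/m$ from any voter's favorite. This gives the upper bound. For the lower bound, we show that
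$$(d+1)2^d\le m\quad\Longrightarrow\quad\mathrm{Dev}_{\rm PC}(m,n,\epsilon)\ge1-e^{\epsilon(2^d-1)}2^{-d}.\tag{3}$$
This is trivial for $d=0$. Let $d\ge1$ and, by Lemma 1, let $m=(d+1)2^d$.

*The profiles.* Take a complete binary tree of height $d$. Each node $v$ of height $s\ge0$ owns an ordered list $C_v$ of $2^s$ alternatives, which gives $m$ alternatives in total. Let $A_v$ be the set of alternatives owned by the subtree of $v$. For internal $v$, let $L_v$ and $R_v$ be the corresponding sets of its two children.

The $D=2^d-1$ internal nodes are the issues, each with two labels. Label 1 at $v$ means ranking $L_v$ first, then the list $C_v$, then $R_v$. Label 2 means ranking $R_v$ first, then the reversed list, then $L_v$. The orders inside $L_v$ and $R_v$ are determined by the labels of their own nodes. Each array $\omega$ thus defines a profile $P_\omega$.

Let $f$ be $\epsilon$-DP. Apply Lemma 3 with $h_{v,1}(\omega)=f(P_\omega)(L_v)$ and $h_{v,2}(\omega)=f(P_\omega)(R_v)$, and put $\bar p=\mathbb E_\pi f(P_\omega)$. Call $v$ *balanced* if $\bar p(L_v)=\bar p(R_v)$. By (ii), at an unbalanced node every voter in every profile of the support ranks the child of smaller $\bar p$-mass first.

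*The additional vote.* By (i), the profiles in the support agree outside a set $J$ of at most $D$ voters, which we may take to be nonempty. Obtain $Q$ from one of these profiles by changing the vote of one $j\in J$ as follows. At an unbalanced node, she keeps the common label. At a balanced node, she ranks
$$b_v\succ L_v\succ R_v\succ C_v\setminus\{b_v\},$$
where $b_v$ minimizes $\bar p$ on $C_v$. The profile $Q$ differs from every profile in the support in at most $D$ votes. Hence $f(Q)\le e^{\epsilon D}\bar p$ coordinatewise.

*Efficient supports.* Let $S$ be the support of any PC-efficient lottery at $Q$. We prove by induction that, at each node $v$ of height $s$,
$$\bar p(S\cap A_v)\le2^{-s}\bar p(A_v).$$
This is trivial at leaves. If $v$ is unbalanced, Pareto efficiency confines $S\cap A_v$ to the lighter child, whose mass is at most $\bar p(A_v)/2$, and the induction hypothesis applies.

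If $v$ is balanced, apply Lemma 2 to the blocks $L_v$, the singletons of $C_v$, and $R_v$. It shows that $S\cap A_v$ lies in $\{b_v\}\cup L_v$ or in $\{b_v\}\cup R_v$. Therefore
$$\bar p(S\cap A_v)\le2^{-s}\bar p(C_v)+2^{-(s-1)}\cdot\frac{\bar p(L_v)+\bar p(R_v)}2=2^{-s}\bar p(A_v).$$
At the root we obtain $f(Q)(S)\le e^{\epsilon D}2^{-d}$, which proves (3).

Finally, take the largest $d\ge0$ with $(d+1)2^d\le m$ and $\epsilon(2^d-1)\le1$. By maximality, $2^{-d}\le2\max\{\epsilon,\log_2(4m)/m\}$. The theorem follows from (3) and $2e<6$. ∎

## B Missing Proofs in Section 4

**Proof of Lemma 4.** We use the following consequence of Spielman's construction [23], padding messages with zeros where necessary.

> There is $\rho>0$ such that, for every $\ell$, some Boolean circuit of size $O(\ell)$ and fan-in two maps distinct $\ell$-bit inputs to outputs that differ in at least $\rho\ell$ positions.

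Constantly many of our gates compute $y+z$, $(y-z)_+$, $|y-z|$, or $\min\{y,z\}=y-(y-z)_+$ from nonnegative $y,z$. The operations $\min\{y,z\}$ and $1-y$ simulate Boolean gates and preserve $[0,1]$.

*Separators.* Let $Y_0,Y_1\subseteq[0,1]^3$ be disjoint nonempty compact sets. Choose a rational $\eta>0$ that is at most a third of their $\ell_1$-distance. Choose a finite set $F\subseteq[0,1]^3$ of rational points within $\ell_1$-Hausdorff distance $\eta$ of $Y_0$. Then
$$y\mapsto\min\Big\{1,\ \Big(\tfrac1\eta\min_{x\in F}\|y-x\|_1-1\Big)_+\Big\}$$
takes values in $[0,1]$, equals $0$ on $Y_0$, and equals $1$ on $Y_1$. It is computed by finitely many gates with rational coefficients. We call it a *separator*.

*Extracting digits.* The circuit has three copies, indexed by $r\in\{0,1,2\}$. Copy $r$ uses $O(\ell)$ gates to compute
$$\phi=t/2+r2^{-\ell}/3\in[0,\tfrac56].$$
Let $\theta_j$ be the fractional part of $2^j\phi$, and let $d_j$ be the $j$th binary digit of $\phi$, so that $\theta_{j-1}=(d_j+\theta_j)/2$. Write $\langle y\rangle$ for the distance from $y$ to the nearest integer. For $0\le j<\ell$, the copy computes
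$$u_j=\langle2^j\phi\rangle=\langle\theta_j\rangle,\qquad v_j=\langle2^j(\phi+\tfrac13)\rangle=\langle\theta_j+\tfrac{(-1)^j}3\rangle .$$
This takes $O(\ell)$ gates, because $u_0=\min\{\phi,1-\phi\}$, $v_0=\min\{\phi+\frac13,|\phi-\frac23|\}$, and $\langle2y\rangle=\min\{2\langle y\rangle,1-2\langle y\rangle\}$.

Both maps $\theta\mapsto(\langle\theta\rangle,\langle\theta\pm\frac13\rangle)$ are continuous and injective on $\mathbb R/\mathbb Z$. Indeed, the first coordinate determines $\theta$ up to sign, and the second distinguishes $\theta$ from $-\theta$ unless they coincide.

Call the copy *clean* at $t$ if $\theta_\ell\in[\frac16,\frac56]$. In that case,
$$\theta_{\ell-1}\in[\tfrac1{12},\tfrac5{12}]+\tfrac{d_\ell}2,\qquad\theta_{j-1}\in[0,\tfrac14]+\tfrac{d_{j+1}}4+\tfrac{d_j}2\quad(1\le j<\ell).$$
The two values of $d_\ell$ give disjoint closed arcs of $\mathbb R/\mathbb Z$. So do the two values of $d_j$ when $d_{j+1}$ is fixed. Hence a separator computes $d_\ell$ from $(0,u_{\ell-1},v_{\ell-1})$. Further separators compute $d_j$ from $(d_{j+1},u_{j-1},v_{j-1})$ for $j=\ell-1,\dots,1$.

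Only four different separators are needed, one for each kind of step and each parity. Their outputs always lie in $[0,1]$, and they equal the digits when the copy is clean. The copy feeds these outputs into Spielman's circuit, with a separate gate for each output position.

*Bounds.* The whole circuit has $O(\ell)$ gates, bounded fan-in, bounded values, and coefficients from a fixed finite set of rationals. Passing each reused value along a chain of copying gates bounds the fan-out and adds $O(\ell)$ gates. So the circuit is $B$-bounded with at most $B\ell$ gates, for an absolute $B$.

*Separation.* The three values of $\theta_\ell$ are spaced by $\frac13$ on the circle, so at most one copy is unclean at any $t$. Given $t$ and $t'$, some copy is therefore clean at both. If $|t-t'|\ge2^{1-\ell}$, its two values of $\phi$ differ by at least $2^{-\ell}$. Its two digit strings are then distinct, and its encoded outputs differ in at least $\rho\ell$ positions. ∎

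**Proof of Lemma 5.** Take the circuit of Lemma 4, with $G\le B\ell$ gates, and let $z^*$ be its vector of values at $t$. Put $K=3B+1$, $\beta_1=t$, $\beta_2=1$, and $\beta_j=0$ for $j\ge3$. Set $a_{ji}=0$ for $j\le2$. Consider the following linear program in $x=(z,s)\ge0$, with the convention $s_{G+1}=0$:
$$\text{minimize } s_1\quad\text{subject to}\quad z_j-\sum_{i<j}a_{ji}z_i\ge\beta_j,\qquad Ks_j-s_{j+1}-z_j\ge0\qquad(1\le j\le G).$$

*The program evaluates the circuit.* Every feasible point has $s_1\ge\sum_jK^{-j}z_j$, with equality exactly when all constraints of the second kind are tight. Put $e_j=z_j-z_j^*$. Feasibility gives $(-e_j)_+\le B\sum_{i<j}|e_i|$, and so
$$\sum_jK^{-j}(-e_j)_+\le\frac B{K-1}\sum_iK^{-i}|e_i|=\frac13\sum_iK^{-i}|e_i|.$$
Since $e_j=|e_j|-2(-e_j)_+$, it follows that $\sum_jK^{-j}e_j\ge\frac13\sum_jK^{-j}|e_j|$. Hence the optimum $x^*$ is unique. It has $z=z^*$ and $s_j=\sum_{i\ge j}K^{j-i-1}z_i^*\le B$, so $\|x^*\|_1\le2BG$.

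*A strictly feasible point.* Let $z_j^\circ=(B+1)^j$ and $s_j^\circ=(s_{j+1}^\circ+z_j^\circ+1)/K$. Since $B\sum_{i=0}^{j-1}(B+1)^i=(B+1)^j-1$, the point $x^\circ$ has slack at least $1$ in every constraint. Its cost is
$$s_1^\circ=\sum_jK^{-j}\big((B+1)^j+1\big)\le2.$$

*The game.* Multiply every constraint except $z_1\ge t$ by $B$. Write the program as $\min\{g^\top x:Wx\ge b,\ x\ge0\}$. Let $A_0$ contain one alternative for each constraint, one for each variable, and one more. Following [6], define
$$H(t)=\begin{pmatrix}0&-W&b\\ W^\top&0&-g\\ -b^\top&g^\top&0\end{pmatrix}.$$
Then $|A_0|=4G+1$. Property 1 holds because the circuit is $B$-bounded, $b$ has at most two nonzero entries, and $g$ has one.

A maximal lottery $(y,x,\tau)$ of $H(t)$ satisfies
$$Wx\ge\tau b,\qquad W^\top y\le\tau g,\qquad g^\top x\le b^\top y.$$
Therefore
$$\|y\|_1\le y^\top(Wx^\circ-b)\le\tau g^\top x^\circ-g^\top x\le2\tau.$$
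If $\tau=0$, then $y=0$ and $s_1=g^\top x=0$. The constraints $Ks_j\ge s_{j+1}+z_j$ then force $x=0$, which is impossible for a lottery. So $\tau>0$, and weak duality gives $x=\tau x^*$. Summing all coordinates gives $1\le\tau(3+2BG)\le5B^2\ell\tau$.

Thus the alternative of a gate with value $1$ has probability at least $1/(5B^2\ell)$, and that of a gate with value $0$ has probability zero. If $|t-t'|\ge2^{1-\ell}$, then, after possibly exchanging $t$ and $t'$, at least $\rho\ell/2$ gates equal $1$ at $t$ and $0$ at $t'$. Property 2 follows with $c_0=\min\{1,\rho/(10B^2)\}$. ∎

**Proof of Lemma 6.** *Realizing the game.* Draw $H_0(a,b)$ parallel arcs from $a$ to $b$ whenever this entry is positive. This multigraph has bounded degree. Greedy edge coloring splits it into matchings $E_1,\dots,E_\nu$, some possibly empty, where $\nu\ge1$ is an absolute constant. Let $E_0$ consist of the single arc of $H_1$.

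For each $E_i$, partition $A_0$ into the matched pairs and the remaining singletons. The order $(i,+)$ lists these parts in some sequence, and $(i,-)$ lists them in the reverse sequence. Both put the tail of each arc above its head. The two comparison matrices sum to twice the signed adjacency matrix of $E_i$ [9, 16].

This gives $k=2\nu+2$ orders on $A_0$. Let $w(t)$ put weight $\frac t{2t+2\nu}$ on each of $(0,\pm)$, and weight $\frac1{2t+2\nu}$ on every other order. The weighted comparison matrix is then $H(t)/(t+\nu)$.

*Describing the segment by signs.* Let $V\subseteq\mathbb R^k$ be the plane of vectors that are constant on the two coordinates $(0,\pm)$ and constant on the other $2\nu$ coordinates. Its orthogonal complement consists of the vectors that sum to zero on each of these two groups.

Both groups have even size, so $V^\perp$ is spanned by its $\pm1$ vectors: differences of such vectors give twice the difference of any two unit vectors in one group. Choose a basis $\sigma^1,\dots,\sigma^{k-2}\in\{\pm1\}^k$ of $V^\perp$. Let $\sigma^0\in\{\pm1\}^k$ equal $+1$ on $(0,\pm)$ and sum to $-2$ on the other coordinates. Then
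$$\{w(t):t\in[0,1]\}=\{w\in\Delta_k:\ \sigma^0\cdot w\le0,\ \ \sigma^r\cdot w=0\text{ for }r\ge1\},\tag{4}$$
and $\sigma^0\cdot w(t)<0$ for $t<1$.

*The election.* Let $A=\{\pm1\}^{k-1}\times A_0$, with sign coordinates numbered $0,\dots,k-2$. Extend each of the $k$ orders lexicographically. Order $i$ compares two alternatives at the first sign coordinate $r$ where they differ, and prefers the value $\sigma^r_i$. If all signs agree, it uses its order on $A_0$. Since $k$ is constant, $|A|=O(\ell)$.

We claim that every lottery $p$ that is maximal for $M_w$ has two properties.

(a) If $\sigma^r\cdot w\ne0$, then coordinate $r$ equals the sign of $\sigma^r\cdot w$ throughout the support of $p$.

(b) If $w=w(t)$, then the marginal of $p$ on $A_0$ is maximal for $H(t)$.

Both are instances of composition consistency [3], and we include the proof. Let $X$ be the set of alternatives with a given prefix of signs, with $p(X)>0$, and let $p^X$ be the conditional lottery. Since $X$ is a block, there is a number $\gamma$ such that
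$$(M_wp)_a=\gamma+p(X)(M_wp^X)_a\qquad\text{for all }a\in X.$$
The left side vanishes on the support of $p$, because $M_wp\le0$ and $p^\top M_wp=0$. Averaging with respect to $p^X$ gives $\gamma=0$. So $p^X$ is maximal for the restriction of $M_w$ to $X$. Taking full prefixes and averaging proves (b).

For (a), suppose $\sigma^r\cdot w>0$; the other case is symmetric. Let the prefix of $X$ consist of the coordinates before $r$, and split $X$ into $X_+$ and $X_-$ by coordinate $r$. Let $q$ be $p$ conditioned on $X_+$, or any lottery on $X_+$ if $p(X_+)=0$. Then
$$0\ge q^\top M_wp^X=(\sigma^r\cdot w)\,p^X(X_-),$$
so $p(X_-)=0$. This proves (a).

*Conclusion.* Consider pairs $(w^\omega,p^\omega)$ as in the lemma. For each $r$, the numbers $\sigma^r\cdot w^\omega$ cannot include both a positive and a negative value. Otherwise (a) would give two lotteries with disjoint supports, which are $c_0$-apart.

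A combination of these numbers with positive coefficients equals $\sigma^r\cdot w(t^*)$. For $r\ge1$ this is zero, so they are all zero. For $r=0$ it is negative, so they are all nonpositive. By (4), $w^\omega=w(t_\omega)$ for some $t_\omega\in[0,1]$.

If the marginals of two lotteries are $c_0$-apart, then so are the lotteries. By (b) and Lemma 5, any two $t_\omega$ therefore differ by less than $2^{1-\ell}$. The weight $t/(2t+2\nu)$ is strictly increasing in $t$, so $t^*$ lies between the smallest and the largest $t_\omega$. The lemma follows. ∎

**Proof of Theorem 4.** *Privacy.* The lottery in step 2 exists by Brouwer's theorem. We use the standard stability argument for regularized games. Let $p,p'$ be solutions for two profiles with matrices $M,M'$, whose entries differ by at most $\alpha$. Pinsker's inequality and the skew-symmetry of $M$ give
$$\|p-p'\|_1^2\le\langle\ln p-\ln p',\,p-p'\rangle=\lambda(p-p')^\top(M-M')p'\le\lambda\alpha\|p-p'\|_1.$$
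Taking $\alpha=0$ proves uniqueness. For neighboring profiles we may take $\alpha=2/n$, so $\|Mp-M'p'\|_\infty\le2(\lambda+1)/n$. Since $\lambda\ge1$,
$$|\ln p(a)-\ln p'(a)|\le4\lambda(\lambda+1)/n\le8\lambda^2/n=\epsilon.$$

*The Condorcet criteria.* Write $\lambda(Mp)_a=\ln p(a)+\ln Z$. Averaging with respect to $p$ shows that $\ln Z$ is the entropy of $p$. Hence
$$(Mp)_a\le(\ln m)/\lambda=\zeta\qquad\text{for all }a.\tag{5}$$
If $a$ wins every comparison by $\kappa n$ votes, then $\kappa(1-p(a))\le(Mp)_a\le\zeta$. If $a$ loses every comparison by $\kappa n$ votes, let $q$ be $p$ conditioned on $A\setminus\{a\}$. Then $\kappa\, p(a)\le q^\top Mp\le\zeta$.

*Efficiency.* Let $T$ be the set of orders occurring in the profile, and define
$$\Phi_T(p)=\max_q\min_{\succ\in T}q^\top M_\succ p.$$
This function is continuous and nonnegative, and it vanishes exactly on the wPC lotteries. By (5), the lottery of Mechanism 1 has $\Phi_T(p)\le\zeta$.

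Let $r=\lceil1/\delta\rceil$. If no lottery is at distance at least $1/r$ from the wPC lotteries, there is nothing to prove. Otherwise, by compactness, $\Phi_T$ has a positive minimum $\zeta_T$ over such lotteries. It suffices to ensure $\zeta<\zeta_T$.

The interval $[\zeta_T,\infty)$ is the set of real numbers $x$ satisfying the following formula, in which $p,q,p',q'$ range over lotteries:
$$\exists p\ \forall q,p'\ \exists q':\quad\Big(\bigvee_{\succ\in T}q^\top M_\succ p\le x\Big)\wedge\Big(\bigvee_{S\subseteq A}r\big(p(S)-p'(S)\big)\ge1\ \ \vee\ \bigwedge_{\succ\in T}q'^\top M_\succ p'>0\Big).$$
It has one free variable, three quantifier blocks of $O(m)$ variables each, degree two, and integer coefficients of $O(\log r)$ bits. By effective quantifier elimination [2, Theorem 14.16], such a formula is equivalent to a quantifier-free one whose polynomials have integer coefficients of $2^{O(m^3)}\log r$ bits. This bound does not depend on the number of inequalities.

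The endpoint $\zeta_T>0$ is a root of one of these polynomials that is not identically zero. Cauchy's root bound gives $\zeta_T\ge r^{-2^{O(m^3)}}$, uniformly in $T$. Therefore $\zeta<\zeta_T$ once $n\epsilon\ge(1/\delta)^{2^{O(m^3)}}$. ∎
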